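# The Optimal Error of State Quantization in Worst-case Euclidean Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurate the worst-case approximate dynamic program (DP) of Dave, Venkatesh and Malikopoulos can be made by the choice of quantizer. We study unit-speed pursuit in $\mathbb R^d$, $d\ge2$, without obstacles, over $T\ge2$ steps. The approximate information state retains the agent's position and quantizes the target's current position. The quantizer may be any Borel partition that varies with time but not with the agent's position. With order $(T/\gamma)^d$ cells per step, $0<\gamma\le T$, we prove that the least possible error in the value of the DP has order
$$\min\big\{\gamma T,\ \gamma^{2/(d+3)}T^{(d+1)/(d+3)}\big\}.$$
Thus, the known linear bound cannot be improved for fine quantizers. For coarser ones, moving cells improve it: in the plane with $\gamma=1$, the optimal error has order $T^{3/5}$. Finally, we extend the lower bound to finite lattice models, to noisy observations and, when the agent may decline the pursuit, to the loss of the computed strategy.

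## I. Introduction

An agent that controls an uncertain system against the worst case can compute its strategy by a dynamic program (DP) over an information state [3]. This state usually takes too many values to tabulate, so its values are grouped into cells [4]. Two frameworks give guarantees for such groupings. (1) *Approximate information states:* Dave, Venkatesh and Malikopoulos [1], [2] carried this notion from stochastic control [5] to worst-case control, and bounded the resulting value error and strategy loss. (2) *Symbolic abstractions:* Reissig and Rungger [6] proved convergence of minimax values as the discretization is refined. In both frameworks, the adversary may choose a new state within the current cell at every step. Accordingly, the bound for state quantization in [1] adds a multiple of the cell size $\gamma$ per step. In a pursuit problem with horizon $T$, this argument gives an error of order $\gamma T$.

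The theory in [1] permits a different quantizer at each time, and its pursuit example quantizes only the target. We ask how much a better quantizer could gain within this design. Existing lower bounds concern other quantities. Delimpaltadakis and Gleizer [7] bound the average trajectory distortion of abstractions of autonomous deterministic systems. Rote [8] showed that bounded sensing errors let an equally fast evader in the plane gain a distance of order $T^{1/3}$. That result limits what a pursuer can do, whereas ours limits what the DP can certify, and the exponents differ. We know of no earlier lower bound on the error of this DP over all quantizers.

This paper makes three contributions for obstacle-free Euclidean pursuit: (1) we construct moving quantizers whose error is sublinear in $T$ (Theorem 1); (2) we prove a matching lower bound for all Borel quantizers of the target's current position (Theorems 2 and 3); and (3) we show that the upper bound extends to other agent dynamics and Lipschitz costs, and the lower bound to three variants of the problem (Section V). In particular, an error $E$ with $T^{(d-1)/(d+1)}\le E\le T$ requires order $(T/E)^{d(d+3)/2}$ cells, so the exponent is quadratic in the dimension.

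Several tools have earlier sources. Convex winning sets are classical in linear pursuit games [9], and partitions by level sets adapted to the dynamics appear in [10]. Our second-moment step follows Córdoba's method for Kakeya-type problems [11]. Crossings of paths in many directions also drive the lower bounds for noncrossing spanners in [12].

Section II states the model. Section III gives the approximate DP and the upper bound, and Section IV proves the lower bound. Section V treats related problems, and Section VI concludes.

## II. Model

### A. Notation and Preliminaries

Fix $d\ge2$. We write $B$ and $S$ for the closed unit ball and the unit sphere of $\mathbb R^d$. The symbol $|\cdot|$ denotes both Euclidean norm and Lebesgue measure, and $(s)_+:=\max\{s,0\}$. The positive constants $c,C$ depend only on $d$ and may change between occurrences. The *support function* of a nonempty compact convex set $K$ is $v\mapsto\max_{a\in K}a\cdot v$. It is subadditive and positively homogeneous.

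### B. Problem Formulation

An agent at $A_t$ pursues a target at $X_t$ for $T\ge2$ steps. Starting from $A_0=X_0=0$, the positions evolve as
$$A_{t+1}=A_t+U_t,\qquad X_{t+1}=X_t+W_t,\qquad U_t,W_t\in B .$$
The agent observes both positions before selecting $U_t$, and $W_t$ is an uncontrolled disturbance. The terminal cost is $|X_T-A_T|$. Backward induction gives the minimax value functions
$$V_T(a,x)=|x-a|,\qquad V_t(a,x)=\max\{1,|x-a|\}\quad(t<T).$$
The optimal worst-case cost is therefore $1$.

**Definition 1.** A *quantizer* is a sequence $\mu=(\mu_0,\dots,\mu_T)$ of Borel maps, where $\mu_t$ maps the feasible set $tB$ to a finite set. The nonempty level sets of $\mu_t$ are the *cells* at time $t$. The *size* of $\mu$ is the largest number of cells at any one time.

Cells need not be convex, connected or small. As in [1, Section V], the approximate information state retains the agent's position, so it is $(A_t,\mu_t(X_t))$.

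**Problem 1.** Given $T$ and a bound on the size of $\mu$, find the least error with which the approximate DP of [1] computes the optimal cost.

**Remark 1.** Continuous feasible sets are allowed in [2]. The finite setting of [1] is treated in Section V.

## III. Dynamic Programs and Moving Quantizers

In this section, we write out the approximate DP and then construct quantizers for it.

### A. The Approximate Dynamic Program

A cell $Z'$ at time $t+1$ is a *successor* of a cell $Z$ at time $t$, written $Z\to Z'$, if $Z'$ meets $Z+B$. For our approximate information state, the DP of [1] reads
$$\hat V_T(a,Z)=\sup_{x\in Z}|x-a|,\qquad \hat V_t(a,Z)=\min_{u\in B}\ \max_{Z\to Z'}\hat V_{t+1}(a+u,Z'). \tag{1}$$
We use (1) for all $a\in\mathbb R^d$. By induction, $\hat V_t(\cdot,Z)$ is convex and $1$-Lipschitz, so the minimum is attained. Every true transition occurs in (1), and hence $\hat V_t(a,Z)\ge V_t(a,x)$ for $x\in Z$. The *error* of $\mu$ is
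$$\operatorname{err}(\mu):=\hat V_0(0,\{0\})-1\ \ge0 .$$
Any bound $\alpha_0$ supplied by [1, Theorem 2] is at least $\operatorname{err}(\mu)$, whichever metric is placed on the cells.

### B. Moving Quantizers

For $0<\gamma\le T$, define
$$\varphi(\gamma):=\min\big\{\gamma T,\ \gamma^{2/(d+3)}T^{(d+1)/(d+3)}\big\}.$$
The first term is attained by a fixed grid, using the argument of [1]. For the second, we bound cells by hyperplanes that travel at the target's maximum speed, so that the adversary cannot overtake them.

**Theorem 1.** *For every $0<\gamma\le T$, there is a quantizer of size at most $C(T/\gamma)^d$, with convex cells of diameter at most $\gamma$, such that $\operatorname{err}(\mu)\le5\varphi(\gamma)$.*

*Proof.* First, take a fixed grid of cubes of diameter $\gamma$. Since $V_t$ is $1$-Lipschitz in $x$, induction gives $\hat V_t(a,Z)\le V_t(a,x)+\gamma(T-t+1)$ for all $x\in Z$. This quantizer has error at most $2\gamma T$.

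Next, let $\theta:=(\gamma/T)^{1/(d+3)}$, $E:=T\theta^2$ and $s:=E\theta^2$. Choose $\mathcal V\subset S$ with at most $C\theta^{-(d-1)}$ elements, such that every unit vector is within $\theta$ of $\mathcal V$. For $v\in\mathcal V$, set
$$m_v(x,t):=t+s\Big\lceil\frac{x\cdot v-t}{s}\Big\rceil\in[x\cdot v,\ x\cdot v+s).$$
Let $\mu_t(x)$ list these numbers, together with the grid cube containing $x$. At each time, the cells are cut out by at most $C\theta^{-(d-1)}T/s+CT/\gamma\le CT/\gamma$ hyperplanes. Thus, there are at most $C(T/\gamma)^d$ cells. Each $m_v$ is constant on cells, and
$$m_v(Z')\le m_v(Z)+1\qquad\text{whenever }Z\to Z'. \tag{2}$$

Consider the potential $\Phi(a,Z):=\max_{v\in\mathcal V}\big(m_v(Z)-a\cdot v\big)$. For any $x\in Z$ and $\ell:=|x-a|$,
$$(1-\theta^2/2)\,\ell\le\Phi(a,Z)\le\ell+s. \tag{3}$$
Let the agent fix a point $x$ of the current cell and move toward it. Denote the current potential by $\Phi$, and the next one, for an arbitrary successor, by $\Phi'$.

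If $\ell\le1$, the agent moves to $x$, and (2) gives $\Phi'\le1+s$. If $\ell>1$, it takes $u=(x-a)/\ell$. The quantity $m_v(Z)-a\cdot v$ is at most $\Phi$, and also at most $\ell\,u\cdot v+s$. We average these bounds with weights $1-1/\ell$ and $1/\ell$, and use (2), to obtain
$$m_v(Z')-(a+u)\cdot v\le\Big(1-\frac1\ell\Big)\Phi+\frac{\ell+s}{\ell}.$$
By (3), the right side is at most $\ell+s$, and also at most $\Phi+\theta^2/2+s/\ell$. Using the first bound when $\ell\le1+E$ and the second otherwise, we have in all cases
$$\Phi'\le\max\{1+2E,\ \Phi+2\theta^2\}.$$
The initial potential is at most $s\le E$, so the final one is at most $1+4E$. At time $T$, every point of the cell has $\ell\le2T$. Hence, (3) bounds the terminal value by $\Phi+\theta^2T\le1+5E$. Since $E=\gamma^{2/(d+3)}T^{(d+1)/(d+3)}$, the better of the two quantizers proves the result. ∎

## IV. Lower Bound

In this section, we show that no quantizer improves on Theorem 1 by more than a constant factor. An error of at most $E$ forces nearly flat fronts to travel in every direction, and no cell can straddle a front. Convexity forces the fronts of one direction to be closely spaced. Fronts of different directions overlap little, so together they cut most of space into small pieces.

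### A. Winning Sets

**Lemma 1.** *Suppose that $\operatorname{err}(\mu)\le E$. Then, there are nonempty compact convex sets $K_t(x)$, for $0\le t\le T-1$ and $x\in tB$, which depend on $x$ only through its cell and satisfy*
$$K_t(x)\subset x+EB,\qquad K_t(x)\subset K_{t+1}(x')+B\quad\text{if }|x'-x|\le1,\ t\le T-2. \tag{4}$$

*Proof.* For $x$ in the cell $Z$, define
$$K_t(x):=\{a:\ \hat V_{t+1}(a,Z')\le1+E\text{ whenever }Z\to Z'\}.$$
This set is closed and convex. By (1), $\{a:\hat V_t(a,Z)\le1+E\}=K_t(x)+B$, which gives the second inclusion. The set $K_0(0)$ is nonempty by hypothesis, so the second inclusion makes every $K_t(x)$ nonempty. Finally, if $a\in K_t(x)$, then $|x+w-a|\le V_{t+1}(a,x+w)\le1+E$ for all $w\in B$. Hence, $|x-a|\le E$. ∎

The rest of the lower bound uses only the conclusion of Lemma 1. For $v\in S$, $t\in\mathbb Z$ and $x\in\mathbb R^d$, define
$$G_t(x,v):=t+\begin{cases}\max_{a\in K_t(x)}a\cdot v,& |x|\le t\le T-1,\\ x\cdot v-E,& |x|>t,\ t\le T-1,\\ x\cdot v+E,& t\ge T.\end{cases}$$
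This function is Borel, and
$$|G_t(x,v)-t-x\cdot v|\le E, \tag{5}$$
$$G_t(x,v)\le G_{t'}(x',v)\qquad\text{if }|x'-x|\le t'-t. \tag{6}$$
Here, (6) follows from (4) when both points fall in the first case. Otherwise, the earlier point falls in the second case or the later one in the third. Then, (6) follows from (5) and $t+x\cdot v\le t'+x'\cdot v$.

Let $\eta\le1/(100d)$ be a positive number, to be fixed later as a function of $d$. Until then, the constants $C$ do not depend on $\eta$. Set
$$\delta^2:=\frac{192E}{\eta T},\qquad h:=3\delta T,$$
and assume in Lemmas 2–4 that $\delta\le\eta^4$. Let $I$ be the set of integers in $[T/2,T-1]$, which has at least $T/3$ elements, and let $D:=(T/4)B$. We write $\mathbb E$ for the average over $(t,x)\in I\times D$.

### B. Fronts

For a direction $v\in S$, a point $y\perp v$ and a level $\lambda\in\mathbb R$, define
$$\sigma(t):=\inf\{\xi\in\mathbb Q:\ G_t(y+(\xi-t)v,\,v)\ge\lambda\}.$$
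Taking rational $\xi$ makes $\sigma$ Borel in $(v,y,\lambda)$. By (5) and (6), $\sigma$ is nonincreasing in $t$ and takes values in $[\lambda-E,\lambda+E]$. We call $t$ *regular* for $(v,y,\lambda)$ if
$$|\sigma(t+k)-\sigma(t)|\le\delta^2|k|/16\qquad\text{for all }k\in\mathbb Z.$$
In that case, we call $p:=y+(\sigma(t)-t)v$ a *front point* of $(t,v,\lambda)$.

**Lemma 2.** *(a) For each $(v,y,\lambda)$, at most a fraction $\eta$ of the times in $I$ are irregular.*

*(b) Let $p$ be a front point of $(t,v,\lambda)$, and let $z=\zeta v+z'$ with $z'\perp v$ and $|\zeta|>\delta^2+\delta|z'|$. Then, $G_t(p+z,v)\ge\lambda$ if $\zeta>0$, and $G_t(p+z,v)<\lambda$ if $\zeta<0$.*

*Proof.* For (a), we use the covering argument of the Hardy–Littlewood maximal inequality. Take the first $t\in I$ at which regularity fails for some $k>0$, remove $[t,t+k)$, and repeat. The removed intervals are disjoint, and $\sigma$ drops by at most $2E$ in total. Their total length is therefore at most $32E/\delta^2$. Treating $k<0$ symmetrically, we find at most $64E/\delta^2=\eta T/3$ irregular times in $I$.

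For (b), suppose that $\zeta>0$. Put $b:=|z'|$ and $k:=\lceil\zeta+4b/\delta\rceil$. Then,
$$\frac{\delta^2k}{16}+\frac{b^2}{k}\le\frac{\delta^2}{16}(1+\zeta)+\frac{\delta b}{2}<\zeta .$$
By regularity, $e:=\sigma(t-k)-\sigma(t)$ lies in $[0,\delta^2k/16]$. Thus, $\zeta':=\zeta-e$ satisfies $b^2/k<\zeta'\le k$, which gives $(k-\zeta')^2+b^2<k^2$. This says that $p+z$ is at distance less than $k$ from
$$q:=p+(k+e)v=y+\big(\sigma(t-k)-(t-k)\big)v.$$
By the definition of $\sigma$, there are points $q'$ arbitrarily close to $q$ with $G_{t-k}(q',v)\ge\lambda$. Now (6) gives $G_t(p+z,v)\ge\lambda$.

For $\zeta<0$, use $|\zeta|$ in place of $\zeta$, and take $e:=\sigma(t)-\sigma(t+k)$ and $q:=p-(k+e)v$. There are points $q'$ arbitrarily close to $q$ with $G_{t+k}(q',v)<\lambda$, and (6) applies again. ∎

Next, we count the fronts just ahead of a point. Call $\rho$ *admissible* if $\delta^2/\eta\le\rho\le\delta T$. For such $\rho$, define
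$$\Sigma_t^\rho(v,\lambda):=\{p-sv:\ p\text{ a front point of }(t,v,\lambda),\ \delta^2<s\le\delta^2+\rho\},$$
$$F^\rho_t(x,v):=\big|\{\lambda:\ x\in\Sigma^\rho_t(v,\lambda)\}\big| .$$

**Lemma 3.** *Let $\rho$ be admissible and $v\in S$.*

*(a) If $z\cdot v>\rho+2\delta^2+\delta|z|$, then $F^\rho_t(x,v)\le\big(G_t(x+z,v)-G_t(x,v)\big)_+$.*

*(b) Every Borel set $A$ satisfies $\int_AF_t^\rho(x,v)\,dx\le\rho\,|A+hB|$. Moreover, $|\mathbb EF^\rho_t(x,v)-\rho|\le C\eta\rho$.*

*(c) If the sine $\beta$ of the angle between $v$ and $v'\in S$ is at least $\delta/\eta$, then*
$$\mathbb E\big[F^\rho_t(x,v)F^\rho_t(x,v')\big]\le(1+C\eta)\rho^2 .$$

*(d) If $0<|z|\le2\rho$ and $z\cdot v\ge|z|/2$, then $\mathbb E\big(G_t(x+z,v)-G_t(x,v)\big)_+\le z\cdot v+C\eta\rho$.*

*Proof.* (a) If $x\in\Sigma^\rho_t(v,\lambda)$, then Lemma 2(b) gives $G_t(x,v)<\lambda\le G_t(x+z,v)$. Measuring the set of such $\lambda$ proves the claim. The same inequalities show that any $x,x'\in\Sigma_t^\rho(v,\lambda)$ satisfy
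$$|(x-x')\cdot v|\le\rho+2\delta^2+\delta|x-x'|. \tag{7}$$

(b) If $t$ is regular for $(v,y,\lambda)$, the line $y+\mathbb Rv$ meets $\Sigma^\rho_t(v,\lambda)$ in a segment of length $\rho$. Otherwise, it misses this set. The segment lies within $E+\delta^2+\rho\le h$ of the point $y+(\lambda-t)v$. The map from $(y,\lambda)$ to this point preserves measure, so Fubini's theorem gives the integral bound. In particular, $\mathbb EF^\rho_t\le(1+C\eta)\rho$.

Conversely, each regular triple $(t,y,\lambda)$ with $t\in I$ and $|y+(\lambda-t)v|\le T/4-h$ contributes its whole segment to $D$. All triples meeting these two constraints have $|y|\le T$ and $|\lambda|\le2T$. By Lemma 2(a), discarding the irregular ones removes measure at most $C\eta T^d$ on average over $t$. Hence, $\mathbb EF_t^\rho\ge(1-C\eta)\rho$.

(c) Fix $t$ and a two-dimensional affine plane $P$ parallel to $v$ and $v'$. On $P$, the map $J(x):=(x\cdot v,\,x\cdot v')$ multiplies areas by $\beta$, and
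$$|x-x'|\le\frac2\beta\|J(x)-J(x')\|_\infty .$$
Consider two points of $P\cap\Sigma^\rho_t(v,\lambda)\cap\Sigma^\rho_t(v',\lambda')$. By (7), the sup-norm distance $\tau$ between their images obeys $\tau\le(1+2\eta)\rho+2\eta\tau$. Thus, this intersection has area at most $(1+C\eta)\rho^2/\beta$.

If the intersection contains a point $x\in D$, then $\|J(x)-(\lambda-t,\lambda'-t)\|_\infty\le h$. Since $2h/\beta\le6\eta T$, the pair $(\lambda-t,\lambda'-t)$ lies in $J(P\cap D^+)$, where $D^+:=D+6\eta TB$. These pairs have measure $\beta\operatorname{area}(P\cap D^+)$. Therefore,
$$\int_{P\cap D}F^\rho_t(x,v)F^\rho_t(x,v')\,dx\le(1+C\eta)\rho^2\operatorname{area}(P\cap D^+).$$
Integrating over the parallel planes and using $|D^+|\le(1+C\eta)|D|$ proves (c).

(d) Let $k:=\lceil|z|\rceil$, so that $|z-kv|\le k$. By (6), both $G_t(x,v)$ and $G_t(x+z,v)$ are at most $G_{t+k}(x+z-kv,v)$. The positive part in (d) is thus at most
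$$G_{t+k}(x+z-kv,v)-G_t(x,v)=z\cdot v+g_{t+k}(x+z-kv)-g_t(x),$$
where $g_t(x):=G_t(x,v)-t-x\cdot v$. By (5), $|g|\le E$. Translating the window $I\times D$ by $(k,z-kv)$ changes the average of $g$ by at most
$$CEk/T\le C\eta\delta^2(1+\rho)\le C\eta\rho .\qquad∎$$

Lemma 3 would still allow many levels $\lambda$ to share one front. Next, we use the convexity of the winning sets to limit this.

**Lemma 4.** *If $\rho$ is admissible and $\rho\ge E\delta^2/\eta^3$, then, for $v$ uniform on $S$,*
$$\mathbb E_v\,\mathbb E\big(F^\rho_t(x,v)-\rho/\eta\big)_+\le C\eta\rho .$$

*Proof.* Let $e$ be a uniform unit vector orthogonal to $v$. Choose an acute angle $\alpha$ with $\sin\alpha=\delta/\eta$, and put $v_\pm:=v\cos\alpha\pm e\sin\alpha$. Both $v_+$ and $v_-$ are uniform on $S$. For $(t,x)\in I\times D$, the function $H(x,\cdot):=G_t(x,\cdot)-t$ is a support function. Hence,
$$\Gamma:=H(x,v_+)+H(x,v_-)-2\cos\alpha\,H(x,v)\ge0 .$$
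By (5), the mean of $H(x,v)$ over $v$ is at most $E$. The mean of $\Gamma$ over $(v,e)$ is therefore at most
$$2(1-\cos\alpha)E\le2E\delta^2/\eta^2\le2\eta\rho .$$

Let $z:=(1+8\eta)\rho v$. For $v'\in\{v,v_+,v_-\}$, write
$$F(v'):=F^\rho_t(x,v'),\qquad\Delta(v'):=\big(H(x+z,v')-H(x,v')\big)_+ .$$
We have $z\cdot v'>(1+4\eta)\rho\ge\rho+2\delta^2+\delta|z|$. Thus, $R(v'):=\Delta(v')-F(v')$ is nonnegative by Lemma 3(a), and $\mathbb ER(v')\le C\eta\rho$ by Lemma 3(b) and (d).

Since $|x+z|\le T/2\le t$, the function $H(x+z,\cdot)$ is also a support function. Its subadditivity and $2\cos\alpha\ge1$ give
$$F(v)\le2\cos\alpha\,\Delta(v)\le\Delta(v_+)+\Delta(v_-)+\Gamma .$$
Multiplying by the indicator of $\{F(v)>\rho/\eta\}$, we obtain
$$\big(F(v)-\rho/\eta\big)_+\le\frac\eta\rho F(v)\big(F(v_+)+F(v_-)\big)+R(v_+)+R(v_-)+\Gamma .$$
By Lemma 3(c), the first term has mean at most $C\eta\rho$. The other terms were bounded above. ∎

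### C. The Number of Cells

For $0<E\le T$, define
$$\Psi(E):=\min\big\{T^2/E,\ (T/E)^{(d+3)/2}\big\}^d .$$

**Theorem 2.** *Let $d\ge2$, $T\ge2$ and $0<E\le T$. Every quantizer with $\operatorname{err}(\mu)\le E$ has size at least $c\,\Psi(E)$.*

*Proof.* Suppose first that $\delta\le\eta^4$. Define
$$r:=\max\Big\{\frac{\delta^2}{\eta},\ \frac{2E\delta^{d+1}}{\eta^{d+4}}\Big\}.$$
Let $\rho=nr$ be the least positive integer multiple of $r$ with $\rho\ge E\delta^2/\eta^3$, and let $L:=\rho/\eta$. Since $\delta^{d-1}\le\eta^{d+1}/2$ and $\rho\le r+E\delta^2/\eta^3$, we have
$$\rho\le\frac{\delta^2}{\eta}+\frac{2E\delta^2}{\eta^3}\le\delta T,\qquad(\delta/\eta)^{d-1}L\le\eta r. \tag{8}$$
In particular, $r$ and $\rho$ are admissible.

First, we transfer Lemma 4 to the scale $r$. By definition, $F^\rho_t(x,v)=\sum_{j=0}^{n-1}F^r_t(x+jrv,v)$. The function $(\cdot-L)_+$ is superadditive on $[0,\infty)$. With $D^-:=(T/4-\rho)B$, it follows that
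$$n\int_{D^-}(F^r_t-L)_+\,dx\le\int_D(F_t^\rho-L)_+\,dx .$$
By Lemma 3(b), the integral of $F^r_t$ over $D\setminus D^-$ is at most $C\eta r|D|$. Hence, Lemma 4 gives
$$\mathbb E_v\,\mathbb E\big(F^r_t(x,v)-L\big)_+\le C\eta r. \tag{9}$$

Next, consider the $2d$ caps consisting of the unit vectors within $1/(2\sqrt d)$ of a signed coordinate vector. For one such cap $\mathcal U$, let $Q(t,x)$ be the average of $\min\{F^r_t(x,v),L\}$ over $v\in\mathcal U$. The cap has measure at least $c$, so Lemma 3(b) and (9) give $\mathbb EQ\ge(1-C\eta)r$.

To bound $\mathbb EQ^2$, we split the pairs of directions in $\mathcal U$. A pair whose angle has sine at least $\delta/\eta$ contributes at most $(1+C\eta)r^2$, by Lemma 3(c). The remaining pairs form a fraction at most $C(\delta/\eta)^{d-1}$, and each contributes at most $CLr$. By (8), $\mathbb EQ^2\le(1+C\eta)r^2$. The Cauchy–Schwarz inequality now yields
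$$\Pr(Q>0)\ge\frac{(\mathbb EQ)^2}{\mathbb EQ^2}\ge1-C\eta .$$
Fix $\eta$, depending only on $d$, so that this probability is at least $1-1/(4d)$. By the union bound, there is a time $t\in I$ at which at least half of the points of $D$ have $Q>0$ for all $2d$ caps.

Let $x$ be such a point, and let $|z|>8\sqrt d\,r$. For one of the caps, every $v$ in it satisfies
$$z\cdot v\ge\frac{|z|}{2\sqrt d}>r+2\delta^2+\delta|z| .$$
Some $v$ in this cap has $F^r_t(x,v)>0$. By Lemma 3(a), $G_t(x+z,v)>G_t(x,v)$, so $x+z$ is not in the cell of $x$. Thus, the cell of $x$ lies in $x+8\sqrt d\,rB$. These cells cover half of $D$, so their number is at least
$$\frac12\Big(\frac{T}{32\sqrt d\,r}\Big)^d .$$
With $\eta$ fixed, $r\le C\max\{E/T,\ E(E/T)^{(d+1)/2}\}$, and the bound follows.

Finally, if $\delta>\eta^4$, then $E\ge cT$ and $\Psi(E)\le C$. The claim then holds because there is at least one cell. ∎

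Combining the two bounds solves Problem 1 up to constant factors.

**Theorem 3.** *Let $d\ge2$ and $T\ge2$.*

*(a) For $0<E\le T$, the least size of a quantizer with error at most $E$ lies between $c\,\Psi(E)$ and $C\,\Psi(E)$.*

*(b) For $\kappa\ge1$ and $0<\gamma\le T$, every quantizer of size at most $\kappa(T/\gamma)^d$ has error at least $c_\kappa\varphi(\gamma)$, where $c_\kappa>0$ depends only on $d$ and $\kappa$.*

*Proof.* For (a), combine Theorem 2 with Theorem 1 at $\gamma=c\max\{E/T,\ T(E/T)^{(d+3)/2}\}$, with $c$ small enough that $5\varphi(\gamma)\le E$.

For (b), let $E:=\operatorname{err}(\mu)$. This is positive by Theorem 2, since $\Psi$ is unbounded near $0$. If $E>T$, then $E>\varphi(\gamma)$. Otherwise, $\kappa(T/\gamma)^d\ge c\,\Psi(E)$. The two terms in $\Psi$ give $E\ge c_\kappa\gamma T$ or $E\ge c_\kappa T(\gamma/T)^{2/(d+3)}$, respectively. ∎

The two terms of $\varphi$ agree at $\gamma=T^{-2/(d+1)}$. Below this resolution, a fixed grid is optimal in order among all quantizers of comparable size. Above it, the moving quantizer is optimal in order. In the plane, the optimal error has order $\min\{\gamma T,\gamma^{2/5}T^{3/5}\}$.

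## V. Examples

In this section, we apply the bounds to four related problems.

*1) Loss of the Computed Strategy:* Every true transition occurs in (1), so the strategy computed from (1) has worst-case cost at most $\hat V_0$, as for the abstractions in [6]. Its loss is therefore at most $\operatorname{err}(\mu)$. For a matching lower bound, fix $\kappa$ and $\gamma$. Allow the agent to decline the pursuit at time $0$, for a terminal cost of $1+c_\kappa\varphi(\gamma)/2$, and record this choice in its own state. The optimal cost remains $1$. By Theorem 3(b), the approximate DP strictly prefers to decline for every quantizer of size at most $\kappa(T/\gamma)^d$. Thus, in this single problem, all of these quantizers lose $c_\kappa\varphi(\gamma)/2$.

*2) Partially Observed Systems:* Suppose that the agent observes $Y_t=X_t+N_t$ with $N_t\in B$, starting from $Y_0=0$ and $X_0\in B$. Let $\Pi_t$ be the conditional range of the target. Consider any approximate information state $(A_t,\nu_t(\Pi_t))$ for which each $\nu_t$ takes at most $\kappa T^d$ values and $y\mapsto\nu_t(y+B)$ is Borel. For a suitable $\kappa$, this includes the quantized conditional range of [1] on a unit grid. Then, the approximate DP has value at least $c_\kappa T^{(d+1)/(d+3)}$, although the optimal cost is at most $3T^{1/3}+11$. Appendix A gives the derivation.

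*3) Finite Systems:* Let $0<E\le T$, and let $1/\varepsilon$ be an integer with $\varepsilon\sqrt d\le E/(2T)$. Restrict both players' moves to $\mathcal W:=\varepsilon\mathbb Z^d\cap B$, so that all feasible sets are finite. The optimal cost is still $1$, attained by repeating the target's previous move. Every quantizer of the feasible target positions with error at most $E$ again has size at least $c\,\Psi(E)$. Appendix B gives the derivation.

*4) Other Agent Dynamics and Costs:* Keep the target's dynamics. Let the agent's state follow any dynamics $A_{t+1}=f_t(A_t,U_t)$, and let the terminal cost $c_T(a,x)\ge0$ be $L_c$-Lipschitz in $x\in\mathbb R^d$. For every quantizer, the approximate value at time $0$ exceeds the optimal cost by at most $2L_c\operatorname{err}(\mu)$. Thus, pursuit is the hardest problem in this class up to a factor of two, and the quantizer of Theorem 1 serves the whole class. Appendix C gives the derivation.

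## VI. Conclusion

We determined, up to constants depending on the dimension, the best value error that quantizing the target's current position can give in Euclidean pursuit. The linear accumulation in [1] is unavoidable for fine quantizers. For coarser ones, it can be reduced to $\gamma^{2/(d+3)}T^{(d+1)/(d+3)}$ and no further. Our lower bound does not cover the four-neighbor moves of the gridworld in [1]. Nor does it cover quantizers that depend on the agent's position or on earlier target positions. These cases remain for future work, as does the optimal strategy loss when the agent cannot decline.

## References

[1] A. Dave, N. Venkatesh, and A. A. Malikopoulos, "Approximate information states for worst-case control of uncertain systems," arXiv:2203.15271, 2022.

[2] A. Dave, N. Venkatesh, and A. A. Malikopoulos, "Approximate information states for worst-case control and learning in uncertain systems," arXiv:2301.05089, 2023.

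[3] D. P. Bertsekas and I. B. Rhodes, "Sufficiently informative functions and the minimax feedback control of uncertain dynamic systems," *IEEE Trans. Automatic Control*, vol. 18, 1973.

[4] D. P. Bertsekas, "Convergence of discretization procedures in dynamic programming," *IEEE Trans. Automatic Control*, vol. 20, 1975.

[5] J. Subramanian, A. Sinha, R. Seraj, and A. Mahajan, "Approximate information state for approximate planning and reinforcement learning in partially observed systems," *J. Machine Learning Research*, vol. 23, 2022.

[6] G. Reissig and M. Rungger, "Symbolic optimal control," *IEEE Trans. Automatic Control*, vol. 64, 2019.

[7] G. Delimpaltadakis and G. Gleizer, "An information theory of finite abstractions and their fundamental scalability limits," arXiv:2512.03977, 2025.

[8] G. Rote, "Pursuit-evasion with imprecise target location," in *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2003.

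[9] L. S. Pontryagin, "Linear differential games. II," *Soviet Mathematics Doklady*, vol. 8, 1967.

[10] C. Sloth and R. Wisniewski, "Proofs for an abstraction of continuous dynamical systems utilizing Lyapunov functions," arXiv:1008.3222, 2010.

[11] A. Córdoba, "The Kakeya maximal function and the spherical summation multipliers," *American J. Mathematics*, vol. 99, 1977.

[12] S. Bhore, S. Kisfaludi-Bak, L. Milenković, C. D. Tóth, K. Węgrzycki, and S. Wong, "Euclidean noncrossing Steiner spanners of nearly optimal sparsity," arXiv:2602.17801, 2026.

## Appendix A - Derivation for Partially Observed Systems

Consider observation sequences with $y_0=0$ and $|y_{t+1}-y_t|\le1$. They are feasible, and they reach every point of $tB$. Along them, $\Pi_t=y_t+B$, because
$$(y_t+2B)\cap(y_{t+1}+B)=y_{t+1}+B .$$
Define the quantizer $\mu_t(y):=\nu_t(y+B)$. Every transition of (1) for $\mu$ is also a transition of the partially observed approximate DP, and the terminal values of the latter are no smaller. Its value is therefore at least $1+\operatorname{err}(\mu)$. Theorem 3(b) with $\gamma=1$ gives the lower bound.

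For the optimal cost, we use a drift estimate of the kind in [8]. Let the agent step toward $y_t$, and put $\ell_t:=|x_t-a_t|$. We always have $\ell_{t+1}\le\ell_t+2$. If $\ell_t\ge3$, the agent takes a unit step at an acute angle $\psi$ to $x_t-a_t$, with $\sin\psi\le1/\ell_t$. Then,
$$|x_t-a_{t+1}|^2=(\ell_t-1)^2+2\ell_t(1-\cos\psi)\le(\ell_t-1)^2+2/\ell_t,$$
which gives $\ell_{t+1}\le\ell_t+2/\ell_t^2$. With $\bar\ell:=\max\{3,T^{1/3}\}$, we conclude that
$$\ell_T\le\bar\ell+2+2T/\bar\ell^{\,2}\le3T^{1/3}+11 .\qquad∎$$

## Appendix B - Derivation for Finite Systems

Allowing the agent all moves in $B$ only lowers the approximate value. After doing so, define $K_t(x)$ for feasible lattice points as in Lemma 1. These sets are nonempty, closed and convex, and $K_t(x)\subset K_{t+1}(x+w)+B$ for $w\in\mathcal W$.

Let $\vartheta:=1-\varepsilon\sqrt d\ge1/2$. For every $v\in S$, some $w\in\mathcal W$ has $w\cdot v\ge\vartheta$. Given $a\in K_t(x)$, choose $v$ along $x-a$ and let the target repeat this move. Then,
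$$|x-a|+\vartheta(T-t)-(T-t-1)\le1+E,$$
so $K_t(x)\subset x+\tfrac32EB$.

Let $\iota$ be a Borel map to a nearest lattice point. If $|x'-x|\le1$, then $\iota(\vartheta x')-\iota(\vartheta x)\in\mathcal W$. Thus, $\iota(\vartheta x)$ is feasible at time $t$ for all $x\in tB$. Define
$$K'_t(x):=\vartheta^{-1}\big[K_t(\iota(\vartheta x))+(1-\vartheta)tB\big].$$
These sets satisfy the second inclusion in (4), because $1+(1-\vartheta)t=(1-\vartheta)(t+1)+\vartheta$. They satisfy the first with $5E$ in place of $E$, because $(1-\vartheta)T\le E/2$. They are also constant on the cells of $x\mapsto\mu_t(\iota(\vartheta x))$, a quantizer no larger than $\mu$. If $5E\le T$, the proof of Theorem 2 gives size at least $c\,\Psi(5E)\ge c'\,\Psi(E)$. If $5E>T$, then $\Psi(E)\le C$ and the claim is immediate. ∎

## Appendix C - Derivation for Other Agent Dynamics and Costs

Let $V^c_t$ and $\hat V^c_t$ be the exact and approximate value functions of the new problem, with infima over the actions. Let $E:=\operatorname{err}(\mu)$, and write $K_t(Z)$ for the set that Lemma 1 assigns to a cell $Z$. We claim that, for $t\le T-1$,
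$$\hat V^c_t(a,Z)\le V^c_t(a,z)+L_cE\qquad\text{for all }z\in K_t(Z).$$

At $t=T-1$, every point of a successor cell is within $1+E$ of $z$, and hence within $E$ of $z+B$. The Lipschitz property gives the claim. For smaller $t$, each successor $Z'$ has a point $z'\in K_{t+1}(Z')$ with $|z'-z|\le1$. By the induction hypothesis, for every next agent state $a'$,
$$\hat V^c_{t+1}(a',Z')\le\sup_{w\in B}V^c_{t+1}(a',z+w)+L_cE .$$
Maximizing over $Z'$ and minimizing over the action proves the claim.

Finally, $K_0(\{0\})\subset EB$, and $V^c_0$ is $L_c$-Lipschitz in the target's position. Therefore, $\hat V^c_0(a,\{0\})\le V^c_0(a,0)+2L_cE$. ∎
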